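# Forgetting in Decentralized Multi-Agent Planning: An Exact Convergence Criterion for Turn-Taking Logit Agents and the Worst-Case Cost of Sliding Windows

Claude

*Autonomous unpublished manuscript*

**Abstract**—Decentralized planners adapt to change by forgetting old rewards, usually through a discount factor or a sliding window. Their analyses assume that teammates eventually stop disturbing one another. We determine when this happens for agents that score every candidate path by a weighted average of its past marginal contributions and choose by the logit rule. Let $k_j$ be the weight of a reward of age $j$, and write $1/\sum_j k_j\zeta^j=c_0-\sum_{j\ge1}c_j\zeta^j$. Agents that update in turn with expected rewards approach the logit equilibria of every coverage problem, at every temperature, if and only if $c_1\ge c_2\ge\cdots$. The same criterion holds for finite exact potential games. Discounting, mixtures of discounts and power laws satisfy it. Every finite memory longer than one sample violates it, and can make three agents cycle forever in a static environment. For simultaneous sampled updates, we construct an $M$-agent instance with one environment change on which, at low temperature, every sufficiently long window earns an $O(1/M)$ fraction of the optimum. With high probability this lasts for a time exponential in the window length, while suitably tuned discounting secures nearly one half. Finally, turn-taking agents do converge with windows if they average their teammates' plans instead of their own rewards.

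**Index Terms**—Multi-Agent Systems, Decentralized Planning, Sliding Windows, Potential Games, Submodular Coverage

## 1 Introduction

When several robots harvest data from one sensor network, the value of a path depends on which sensors the others plan to visit. Decentralized Monte Carlo Tree Search (Dec-MCTS) [2] handles this by having each agent publish a distribution over its paths and evaluate its options against the distributions of its teammates. Evaluations become stale as plans evolve, so they are discounted. Nguyen et al. [1] replaced the discount with a sliding window (SW-MCTS), and reported a smaller regret bound and better coverage in simulation.

Both analyses treat the teammates as part of the environment, and both assume that the total number of changes is finite (Assumption 2 in [1]). For sensors this is a modeling choice. For teammates it is a claim about the algorithm, since each agent's reaction is a new change for the others. Whether these reactions die out, and how much the team collects if they do not, may depend on how the agents forget.

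In this paper, we answer the first question for all fixed weighted averages of past rewards, and we show that the second separates windows from discounts by an unbounded factor. To isolate forgetting, we let agents score all their candidate paths at every iteration and choose by the logit rule. We do not model tree growth or the UCB sampling schedule of [1], [2]. Our main contributions are:

- We give a necessary and sufficient condition on the weights for turn-taking agents with expected rewards to approach equilibrium in every coverage problem and at every temperature (Theorem 1). When it holds, we bound the total disturbance that teammates cause. When it fails, three agents starting with empty memories can cycle forever in a static environment.
- We show that all mixtures of discounts, including power laws, satisfy the condition, and that no finite memory longer than one sample does (Corollary 1). We also give a windowed rule that converges under the same protocol (Theorem 2).
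- For simultaneous sampled updates, we show that a class of rules that includes discounting secures half of the changing optimum, up to explicit error terms (Theorem 3). At low temperature, a single change can reduce a team with long windows to an $O(1/M)$ fraction for exponentially long (Theorem 4). The instance does not depend on the window length.

Section 2 discusses earlier work. Section 3 sets up the problem and Section 4 defines the planners. Sections 5 and 6 state the results on convergence and on utility, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Background and Related Work

For a single learner facing abrupt changes, discounted and sliding-window UCB have regret bounds that agree up to a logarithmic factor [3]. This comparison underlies the choice made in [1], but it does not cover the feedback among several learners.

Marginal-contribution rewards make a team a potential game. Monderer and Shapley [4] proved that fictitious play, which averages each opponent's actions separately, converges when interests are identical. Averaging one's own hypothetical rewards is known as joint strategy fictitious play. It converges in generic potential games when agents have inertia, also under exponential discounting [5]. Logit responses to discounted rewards were studied in [6], and Coucheney et al. [7] proved their convergence in potential games, using the potential plus entropy as a Lyapunov function. That is the closest positive result to ours, and our Lyapunov function adds a memory term to theirs. Young's adaptive play [8] converges with a finite window, but relies on sampling only part of it. Without forgetting, regularized learning in potential games can be exponentially slow [9].

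The closest negative results concern one learner. Zapechelnyuk [10] and Schneider and Vodrahalli [11] showed that an adversary can force linear regret on windowed better-reply and mean-based rules, respectively. In our constructions the harmful rewards are generated by cooperating teammates that all run the same rule.

Learning with filtered payoffs has also been studied by control-theoretic methods [12], [13]. The convexity inequalities that we sum over time lags are of the kind behind Zames–Falb multipliers [14]. The signs of reciprocal power series were studied by Kaluza [15]. We know of no earlier characterization of the weights that guarantee convergence in potential games.

The factor one half for equilibria of submodular utility games is due to Vetta [16]. It extends to no-regret play [17] and to changing games [18], and the last step of Theorem 3 is this standard argument. Best-response cycles can lose a factor proportional to the number of players in general valid-utility games [19]. Under marginal-contribution rewards, however, strict unilateral improvements cannot cycle, so our lower bound needs a different mechanism.

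## 3 System Model and Problem Definition

### 3.1 Basic Assumptions

There are $M$ agents. Agent $m$ has a finite set $P_m$ of feasible paths. A joint path is $p=(p_1,\dots,p_M)$, and $p_{(m)}$ omits agent $m$. At iteration $t$, each sensor has a nonnegative weight and is reached by a given set of paths. We place no geometric restriction on these sets. The global utility $\mathcal R_t(p)$ is the total weight of the sensors reached by $p$, and $\mathrm{OPT}_t=\max_p\mathcal R_t(p)$.

The sequence $(\mathcal R_t)$ is fixed in advance and changes $\Upsilon<\infty$ times. As in [1], the reward of a path $b\in P_m$ is its marginal contribution
$$F_m^t(b,p_{(m)})=\mathcal R_t(b,p_{(m)})-\mathcal R_t(p_{(m)}).$$
We scale the weights so that each path reaches total weight at most one. Thus $0\le F_m^t\le1$ and $0\le\mathcal R_t\le M$. Both functions extend to product distributions by taking expectations.

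For an inverse temperature $\beta>0$, the logit rule maps a score vector $X$ to the distribution $\sigma(X)(b)\propto e^{\beta X(b)}$. A *logit equilibrium* is a product distribution $q$ with $q_m=\sigma(F_m(\cdot,q_{(m)}))$ for every $m$. At such a point, agent $m$ can gain at most $\beta^{-1}\log|P_m|$ by deviating.

### 3.2 Problem Formulation

A *forgetting kernel* is a sequence $k=(k_j)_{j\ge0}$ with $k_0>0$, $k_j\ge0$ and $\sum_jk_j=1$. Discounting has $k_j=(1-\gamma)\gamma^j$. A window of length $\tau$ has $k_j=1/\tau$ for $j<\tau$ and $k_j=0$ afterwards.

**Problem 1.** *(Choice of a forgetting rule for a team)* For which kernels do agents that respond to their $k$-weighted past rewards always approach equilibrium? What fraction of the optimal utility do they secure?

The next lemma shows that the first question concerns potential games in general.

**Lemma 1.** Every function $\Phi$ on $P_1\times\dots\times P_M$ is a coverage utility, up to an additive constant and a positive scale factor.

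*Proof.* For each joint path $a$, create a sensor of weight $\max\Phi-\Phi(a)$ that path $b$ of agent $m$ reaches exactly when $b\ne a_m$. The only sensor missed by $p$ is the one with $a=p$. ∎

Adding a common constant to all of an agent's rewards does not affect the logit rule, and scaling all weights is equivalent to scaling $\beta$. In our constructions we therefore work with $\Phi$ directly and omit the normalization.

## 4 Planning with a Forgetting Kernel

### 4.1 Algorithm Overview

Each agent runs Algorithm 1. For $t\le0$ we set $u_m^t=X_m^t=0$ and let $q_m^t$ be uniform.

**Algorithm 1** Kernel planner for agent $m$

```
Input: kernel k, inverse temperature β
1: for t = 1, 2, ... do
2:     u_m^t(b) ← reward of path b, for every b in P_m
3:     X_m^t ← Σ_{j≥0} k_j u_m^{t−j}
4:     q_m^t ← σ(X_m^t), and send q_m^t to the teammates
5: end for
```

We consider two protocols for Line 2.

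- *Turn-taking protocol.* Agents update in the order $1,\dots,M$, using expected rewards against the latest plans: $u_m^t=F_m^t(\cdot,q_{<m}^t,q_{>m}^{t-1})$.
- *Sampled protocol.* Agents independently draw and announce paths $p_m^t\sim q_m^{t-1}$. All then update at once, with $u_m^t=F_m^t(\cdot,p_{(m)}^t)$.

The first protocol excludes oscillations caused by simultaneous moves. The second is closer to the synchronized rollouts of [1].

### 4.2 The Reciprocal Coefficients

Define $c_0,c_1,\dots$ by the identity of formal power series
$$\frac{1}{\sum_{j\ge0}k_j\zeta^j}=c_0-\sum_{j\ge1}c_j\zeta^j.$$
Equivalently, $c_0=1/k_0$ and
$$c_0k_i=\sum_{j=1}^ic_jk_{i-j}\qquad(i\ge1).\tag{1}$$
These coefficients recover the rewards from the scores:
$$u_m^t=c_0X_m^t-\sum_{j\ge1}c_jX_m^{t-j}.\tag{2}$$
Our criterion is
$$c_1\ge c_2\ge c_3\ge\cdots.\tag{C}$$
Discounting has $c_1=\gamma/(1-\gamma)$ and $c_j=0$ for $j\ge2$, so it satisfies (C). A window of length $\tau\ge2$ has reciprocal series $\tau(1-\zeta+\zeta^\tau-\zeta^{\tau+1}+\cdots)$. Hence $c_\tau=-\tau<c_{\tau+1}=\tau$, and (C) fails.

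### 4.3 Averaging Plans Instead of Rewards

We also study a variant of the turn-taking protocol, which we call *plan averaging*. It keeps $\bar q_n^t=\sum_jk_jq_n^{t-j}$ for each teammate $n$, and replaces Lines 2 and 3 with
$$X_m^t=F_m^t(\cdot,\bar q_{<m}^t,\bar q_{>m}^{t-1}).\tag{3}$$
It uses the same messages as Algorithm 1.

## 5 Theoretical Criterion for Convergence

This section uses the turn-taking protocol. We proceed in three steps. We first build a Lyapunov function under (C), then turn any violation of (C) into a cycle, and finally apply the resulting criterion to specific kernels.

### 5.1 Sufficiency of the Criterion

**Lemma 2.** Condition (C) implies that $c_j\ge0$ for all $j$. Whenever all $c_j$ are nonnegative, $\sum_{j\ge1}c_j=c_0-1$.

The next lemma is a quantitative substitute for the assumption that teammates cause finitely many changes.

**Lemma 3.** Under (C), for every instance and every $\beta>0$,
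$$\sum_{t\ge1}\sum_{m}\|q_m^t-q_m^{t-1}\|_1^2\le2\beta k_0M(\Upsilon+1).\tag{4}$$
Moreover, every limit point of $(q^t)$ is a logit equilibrium of the final environment.

Both lemmas are proved in Appendix A.

### 5.2 Necessity of the Criterion

The global utility cannot rise at every step of a cycle. We therefore need rewards under which an agent switches paths without gaining anything. In the next lemma, $v(i)$ is the reward of a path $i$ iterations after it is chosen, and $y(i)$ is its score.

**Lemma 4.** If (C) fails, there are $N\ge2$ and an $N$-periodic sequence $v:\mathbb Z\to\mathbb R$ such that
$$v(0)=v(1)\le\max v-1,$$
and such that $y(i)=\sum_jk_jv(i-j)$ satisfies $y(0)\ge15/16$ and $y(i)\le5/16$ for all $i\not\equiv0\pmod N$.

Three agents suffice to supply these rewards to one another.

**Lemma 5.** If (C) fails, there are a static three-agent instance and constants $\beta_0,J,\varepsilon_0>0$ with the following property. For all $\beta\ge\beta_0$ and $t\ge J$, every agent has $\|q_m^t-q_m^{t-1}\|_1\ge1$, and some agent can raise $\mathcal R(q^t)$ by at least $\varepsilon_0$ by changing its own path.

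The proofs are in Appendices B and C.

### 5.3 The Characterization

Lemmas 3 and 5 together give our main theorem.

**Theorem 1.** For Algorithm 1 under the turn-taking protocol, the following are equivalent.

1. The kernel satisfies (C).
2. For every coverage instance with finitely many changes and every $\beta>0$, the plans $q^t$ converge to the set of logit equilibria of the final environment, and $q^t-q^{t-1}\to0$.
3. For every static three-agent coverage instance and every $\beta>0$, we have $q^t-q^{t-1}\to0$.

By Lemma 1, the same equivalence holds with finite exact potential games in place of coverage instances.

**Corollary 1.** (a) Every kernel of the form $k_j=\int_{[0,1)}\gamma^j\rho(d\gamma)$, with $\rho$ a positive measure, satisfies (C). This includes $k_j\propto(j+1)^{-a}$ for every $a>1$.

(b) If $k_0<1$ and $k_j=0$ for some $j$, then (C) fails.

*Proof.* Part (a) is essentially Kaluza's theorem on moment sequences [15], and we include a short argument. Let $A$ be multiplication by $\gamma$ on $L^2(\rho/k_0)$, and let $e$ be the constant function one. Then $\sum_jk_j\zeta^j=k_0\langle e,(I-\zeta A)^{-1}e\rangle$. Let $A'$ be the compression of $A$ to $e^\perp$, and let $g$ be the projection of $Ae$ on $e^\perp$. The Schur complement formula gives
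$$k_0c_1=\langle e,Ae\rangle,\qquad k_0c_{j+2}=\langle g,(A')^jg\rangle\quad(j\ge0).$$
Condition (C) follows from $0\preceq A'\preceq I$ and $\|g\|^2\le\langle e,A^2e\rangle\le\langle e,Ae\rangle$. Power laws arise from $\rho(d\gamma)\propto(\log1/\gamma)^{a-1}d\gamma$.

For (b), suppose (C) holds. If $c_1=0$, Lemma 2 gives $c_j=0$ for all $j\ge1$, so $k_0=1$. Otherwise (1) gives $c_0k_j\ge c_1k_{j-1}$, so every $k_j$ is positive. ∎

Windows can be retained by applying them to plans, in the spirit of [4].

**Theorem 2.** For every nonincreasing kernel, and in particular for every window, plan averaging (3) has property 2 of Theorem 1.

The proof is in Appendix D. We add three observations.

- *Three agents are needed for windows.* With two agents, $F_m$ is linear in the single teammate's plan. Once the last change has left the window, Algorithm 1 coincides with (3), and the proof of Theorem 2 applies.
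- *Decreasing positive weights are not enough.* The reciprocal series $10-8\zeta-\zeta^3$ defines a positive, strictly decreasing kernel with $c_2<c_3$.
- *Small simultaneous steps are safe under (C).* If all agents update at once with expected rewards and $\beta k_0M\le1$, Lemma 3 holds with the right side of (4) doubled (Appendix A).

## 6 Theoretical Bounds on the Global Utility

This section uses the sampled protocol.

### 6.1 A Guarantee for Discounting and Related Kernels

For utility, the signs of the reciprocal coefficients are enough.

**Theorem 3.** Let $k$ be nonincreasing, with all $c_j\ge0$ and mean age $\mu=\sum_jjk_j<\infty$. Let $K=\max_m|P_m|$. Under the sampled protocol, for every instance and every horizon $T$,
$$\frac1T\sum_{t=1}^T\mathbb E\,\mathcal R_t(p^t)\ \ge\ \frac1{2T}\sum_{t=1}^T\mathrm{OPT}_t-\frac M2\left(\frac{\log K}{\beta}+\frac{\beta k_0}2+\frac{(\Upsilon+1)\mu}{T}\right).$$

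The proof is in Appendix E. Discounting with $\gamma=1-1/\tau$ has $k_0=1/\tau$ and $\mu=\tau-1$.

### 6.2 The Worst Case for Sliding Windows

The instance of Lemma 5 depends on the kernel. One might hope that, on a fixed instance, a long enough window is safe. The next theorem rules this out.

**Theorem 4.** There is an absolute constant $C$ such that, for every $M\ge9$, there are two environments on $M$ agents with at most eight paths each, and constants $\beta_0,\tau_0,\alpha>0$ depending only on $M$, with the following property. Run the sampled protocol with any window $\tau\ge\tau_0$ and any $\beta\ge\beta_0$. Let the first environment last until some iteration $t_0\ge\tau$, and let the second last forever after. Then, with probability at least $1-e^{-\alpha\tau}$,
$$\mathcal R_t(q^t)\le\frac CM\,\mathrm{OPT}_t\qquad\text{for all }t_0<t\le t_0+e^{\alpha\tau}.$$

The proof is in Appendix F. Eight agents form a clock, which keeps running because one of them switches each time an old penalty leaves its window. The clock briefly uncovers a few shared sensors. The other agents go to these sensors too late, and never take up the private sensors that would make the team efficient.

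In the second environment the optimum is $\Omega(M)$. Take $t_0=\tau$, $\beta$ large, $\tau\gg\beta$ and $\tau\ll T\le e^{\alpha\tau}$. By Theorem 3, discounting with $\gamma=1-1/\tau$ then earns nearly half of the optimum or more. The two rules thus differ by a factor $\Omega(M)$ on the same instance, at the same temperature and with the same memory scale.

**Remark:** Theorem 4 is a worst-case statement, and our constant $C$ is very large. It does not contradict the simulations of [1] or the regret bound stated there, which is conditional on finitely many changes.

## 7 Conclusions

A rule for forgetting also governs how teammates react to one another. For turn-taking logit agents with expected rewards, we showed that these reactions die out in every coverage problem and at every temperature exactly when the reciprocal coefficients of the kernel are nonincreasing. Sliding windows fail this test. With sampled updates they can also lose a factor proportional to the team size, which discounting avoids. Within this model, the results support discounting the rewards or applying the window to plans. Two questions remain open: the analogous criterion when each agent evaluates only the path selected by UCB, and the exact worst-case utility of each kernel.

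## Appendix A: Proofs of Lemmas 2 and 3

*Lemma 2.* Suppose (C) holds and $c_n<0$. For $i\ge n$, equation (1) gives
$$c_0k_i\le\sum_{j=1}^{n-1}c_jk_{i-j}+c_n\sum_{l=0}^{i-n}k_l.$$
The right side tends to $c_n<0$ as $i\to\infty$, a contradiction. If all $c_j\ge0$, summing (1) over $i\ge1$ gives $\sum_{j\ge1}c_j=c_0(1-k_0)=c_0-1$. ∎

*Lemma 3.* Fix an agent and drop its index. Let
$$\psi(q)=\beta^{-1}\sum_bq(b)\log q(b),\qquad\psi^*(X)=\beta^{-1}\log\sum_be^{\beta X(b)},$$
and define
$$D(s,t)=\psi^*(X^s)+\psi(q^t)-\langle X^s,q^t\rangle=\beta^{-1}\mathrm{KL}(q^t\,\|\,q^s).$$
These quantities are bounded because scores lie in $[0,1]$. We have $D(t,t)=0$, and Pinsker's inequality gives $D(s,t)\ge\|q^t-q^s\|_1^2/(2\beta)$. For every $s$,
$$\langle X^s,q^t-q^{t-1}\rangle=\psi(q^t)-\psi(q^{t-1})-D(s,t)+D(s,t-1).$$
Substituting into (2) and using Lemma 2, we obtain
$$\langle u^t,q^t-q^{t-1}\rangle=\psi(q^t)-\psi(q^{t-1})+c_0D(t,t-1)+\sum_{j\ge1}c_j\big[D(t-j,t)-D(t-j,t-1)\big].$$

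Define the memory term $E^t=\sum_{j\ge1}c_{j+1}D(t-j,t)\ge0$. Shifting the index shows that $\sum_{j\ge1}c_jD(t-j,t-1)=E^{t-1}$. Condition (C) gives $\sum_{j\ge1}c_jD(t-j,t)\ge E^t$. Hence
$$\langle u^t,q^t-q^{t-1}\rangle\ge\big[\psi(q^t)+E^t\big]-\big[\psi(q^{t-1})+E^{t-1}\big]+\frac{\|q^t-q^{t-1}\|_1^2}{2\beta k_0}.\tag{5}$$

Under turn-taking, the left side of (5) is exactly the change in $\mathcal R_t$ caused by this agent's update. Let $\mathcal R_0=\mathcal R_1$ and
$$V^t=\mathcal R_t(q^t)-\sum_m\big[\psi(q_m^t)+E_m^t\big].$$
Then $V^t-V^{t-1}\ge\sum_m\|q_m^t-q_m^{t-1}\|_1^2/(2\beta k_0)$, apart from a loss of at most $M$ at each environment change. Since $E_m^0=0$ and the uniform distribution minimizes $\psi$, we also have $V^t-V^0\le M$. This proves (4).

It follows that $q^t-q^{t-1}\to0$, so $u^t-u^{t-j}\to0$ for each fixed $j$. By dominated convergence, $X^t-u^t\to0$. Thus $q_m^t-\sigma(F_m^t(\cdot,q_{(m)}^t))\to0$, and every limit point is a logit equilibrium. ∎

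For simultaneous updates with expected rewards, put $\Delta_m=\|q_m^t-q_m^{t-1}\|_1$. Summed over agents, the left side of (5) differs from the change in $\mathcal R_t$ by at most $\frac12\sum_{n<m}\Delta_n\Delta_m\le\frac M4\sum_m\Delta_m^2$. If $\beta k_0M\le1$, this uses at most half of the last term of (5).

## Appendix B: Proof of Lemma 4

Choose $n\ge1$ with $c_n<c_{n+1}$. Let $g_0=c_0$, let $g_j=-c_j$ for $j\ge1$, and let $g_j=0$ for $j<0$. The convolution $k*g$ equals one at zero and vanishes elsewhere. Write $\mathrm{tail}(i)=\sum_{j\ge i}k_j$.

We first build a finitely supported sequence $v^0$ with scores $y^0=k*v^0$. For $i\le1$, put
$$v^0(i)=g_i-Lg_{i+n},\qquad L=\frac{c_0+c_1}{c_{n+1}-c_n}.$$
Here $L>0$, since $c_1=k_1/k_0^2\ge0$. On this range, $y^0(0)=1$, $y^0(-n)=-L$, and all other scores vanish. Also
$$v^0(0)-v^0(1)=c_0+c_1-L(c_{n+1}-c_n)=0.$$
Thus a dip in the score at lag $n$ cancels the gain from switching.

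Since (C) fails, $k_0<1$, so $k_r>0$ for some $r\ge1$. Let $B=1+\max_{i\le1}|v^0(i)|$ and $A=B/\min(k_0,k_r)$. Choose $I\ge r+2$ with $B\,\mathrm{tail}(I-r-1)\le1/4$. Set $v^0(r+2)=B$, set $v^0(i)=-A$ for all other $i\in[2,I]$, and set $v^0(i)=0$ for $i>I$.

All entries are at most $B$. For $2\le i\le I$, the average $y^0(i)$ gives weight at least $\min(k_0,k_r)$ to an entry $-A$, so $y^0(i)\le0$. No entry after position $r+2$ is positive, so $y^0(i)\le1/4$ for $i>I$.

Finally, choose $N>I+n$ with $A\,\mathrm{tail}(N-I-n)\le1/16$, and let $v(i)=\sum_{l\in\mathbb Z}v^0(i+lN)$. The translates have disjoint supports, so $v(0)=v(1)\le B-1=\max v-1$. For $-n\le i<N-n$, the earlier translates enter $y(i)$ only at lags of at least $N-I-n$, and the later ones do not enter. Hence $|y(i)-y^0(i)|\le1/16$ on a full period. ∎

## Appendix C: Proof of Lemma 5

Take $v$ and $N$ from Lemma 4, and let $A=\|v\|_\infty$. Choose $J\ge1$ with $A\,\mathrm{tail}(J)\le1/16$. Give each agent the paths $0,1,\dots,J+N-1$. The successor of $a$ is $a^+=a+1$, except that $(J+N-1)^+=J$. Let $\pi(0)=0$ and $\pi(t)=\pi(t-1)^+$, so that $\pi(t)\equiv t\pmod N$. We will make every agent choose $\pi(t)$ at iteration $t$.

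*Step 1: the rewards.* For $b\ge J$, put $U(a,b)=v(a-b)$. For $b<J$, put
$$U(a,b)=\begin{cases}0,&a<b,\\(A+1)/k_0,&a=b,\\-(A+1)/k_0^2,&a>b.\end{cases}$$
Suppose an agent receives the vector $U(\pi(t),\cdot)$ at each iteration $t\ge1$. A path $b<J$ then has score $A+1$ at $t=b$ and score at most zero at other times. A path $b\ge J$ always has score at most $A$, and for $t\ge J$ its score is within $1/16$ of $y(t-b)$. Therefore $\pi(t)$ leads every other path by at least $1/2$ at every $t\ge1$.

*Step 2: the utility.* For all paths $a,b$, define
$$\begin{aligned}\Phi(b,a,a)&=U(a^+,b)+\nu_1(a),\\\Phi(a^+,b,a)&=U(a^+,b)+\nu_2(a),\\\Phi(a^+,a^+,b)&=U(a^+,b)+\nu_3(a^+),\end{aligned}$$
and set $\Phi=0$ elsewhere. Each line is unambiguous on its own. Different lines meet only at entries of the forms $(a^+,a,a)$, $(a^+,a^+,a)$ and $(a,a,a)$. They agree there if
$$\begin{aligned}\nu_1(a)+U(a^+,a^+)&=\nu_2(a)+U(a^+,a),\\\nu_2(a)+U(a^+,a^+)&=\nu_3(a^+)+U(a^+,a),\\\nu_3(a)+U(a,a)&=\nu_1(a)+U(a^+,a).\end{aligned}$$
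For $a\ge J$, these equations hold with all offsets zero, because $v(0)=v(1)$. For $a=J-1,\dots,0$ in turn, the second equation determines $\nu_2(a)$, the first determines $\nu_1(a)$, and the third determines $\nu_3(a)$. So $\Phi$ is well defined. If its teammates follow $\pi$, each agent receives $U(\pi(t),\cdot)$ plus a constant at its turn in iteration $t$.

*Step 3: finite temperature.* Let $\omega=\max\Phi-\min\Phi\ge1$ and $\epsilon=1/(16\omega)$. Give each agent so many copies of path $0$ that its initial uniform distribution puts mass at least $1-\epsilon$ on them. Choose $\beta_0$ with $|P_m|e^{-\beta_0/4}\le\epsilon$.

Suppose that every update so far has put mass at least $1-\epsilon$ on the prescribed path. Then all rewards, and hence the scores at the next update, are within $2\epsilon\omega=1/8$ of those in Step 1, up to common constants. The prescribed path leads by at least $1/4$ and again receives mass at least $1-\epsilon$. By induction this holds forever, so $\|q_m^t-q_m^{t-1}\|_1\ge2-4\epsilon\ge1$.

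For $t\ge J$, we have $\Phi(q^t)\le v(0)+3\epsilon\omega$. Agent 3 can obtain at least $\max v-2\epsilon\omega$ by deviating, a gain of more than $1/2$. Lemma 1 converts $\Phi$ into a coverage instance. ∎

## Appendix D: Proof of Theorem 2

Consider iterations after the last change, and use the notation of Appendix A. Let $d_j=k_{j-1}-k_j\ge0$, so that $\sum_{j\ge1}d_j=k_0$ and
$$\bar q^t-\bar q^{t-1}=\sum_{j\ge1}d_j(q^t-q^{t-j}).$$
By (3), one agent's update changes $\mathcal R(\bar q)$ by
$$\langle X^t,\bar q^t-\bar q^{t-1}\rangle=\sum_{j\ge1}d_j\big[\psi(q^t)-\psi(q^{t-j})+D(t,t-j)\big].$$
Hence the bounded quantity $\mathcal R(\bar q^t)-\sum_m\sum_jk_j\psi(q_m^{t-j})$ increases by $\sum_m\sum_jd_jD_m(t,t-j)$ at iteration $t$. These increments must tend to zero. Pinsker's inequality and the Cauchy–Schwarz inequality then give $\bar q^t-\bar q^{t-1}\to0$.

By (3), $X^t-X^{t-1}\to0$, so $q^t-q^{t-1}\to0$. Dominated convergence gives $\bar q^t-q^t\to0$. Passing to the limit in (3) shows that every limit point is a logit equilibrium. ∎

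## Appendix E: Proof of Theorem 3

Let $o^t$ be an optimal joint path for $\mathcal R_t$, chosen to change at most $\Upsilon$ times. Fix an agent and drop its index. By (2) and Lemma 2,
$$u^t=X^t+\sum_{j\ge1}c_j(X^t-X^{t-j}).$$
Since $\psi^*$ is convex and $q^t=\nabla\psi^*(X^t)$,
$$\sum_{t=1}^T\langle X^t-X^{t-j},q^t\rangle\ge\sum_{t=1}^T\big[\psi^*(X^t)-\psi^*(X^{t-j})\big]=\sum_{t=T-j+1}^T\big[\psi^*(X^t)-\psi^*(0)\big]\ge0.$$
The last step uses $X^t\ge0$. As all $c_j\ge0$, it follows that
$$\sum_t\langle u^t,q^t\rangle\ge\sum_t\langle X^t,q^t\rangle\ge\sum_tX^t(o^t)-\frac{T\log K}\beta.$$

For each lag $j$, at most $j(\Upsilon+1)$ indices $s\in[1,T]$ have $s+j>T$ or $o^{s+j}\ne o^s$. Therefore $\sum_tX^t(o^t)\ge\sum_tu^t(o^t)-(\Upsilon+1)\mu$.

Because $k$ is nonincreasing, the coordinates of $X^t-X^{t-1}$ lie in $[-k_0,k_0]$. The derivative of $\langle u^t,\sigma(X)\rangle$ in this direction is $\beta\,\mathrm{Cov}_{\sigma(X)}(u^t,X^t-X^{t-1})\le\beta k_0/2$. Thus $\langle u^t,q^t-q^{t-1}\rangle\le\beta k_0/2$. The draws are conditionally independent, so $\mathbb E\langle u_m^t,q_m^{t-1}\rangle=\mathbb EF_m^t(p^t)$. Combining these bounds,
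$$\mathbb E\sum_t\big[F_m^t(o_m^t,p_{(m)}^t)-F_m^t(p^t)\big]\le\frac{T\log K}\beta+\frac{T\beta k_0}2+(\Upsilon+1)\mu.\tag{6}$$

Finally, $\sum_mF_m^t(p)\le\mathcal R_t(p)$, since the left side counts only sensors reached by exactly one agent. Also $\mathrm{OPT}_t\le\mathcal R_t(p)+\sum_mF_m^t(o_m^t,p_{(m)})$, since the sum counts every sensor reached by $o^t$ and missed by $p$. Summing (6) over $m$ and applying these two inequalities proves the theorem. ∎

## Appendix F: Proof of Theorem 4

### F.1 The Instance

Let $\delta\le10^{-3}$ be the absolute constant of Lemma 6 below. Put $\epsilon=\delta/10$, $\lambda=\epsilon^7$, $\theta=\lambda/(8M)$ and $\tau_0=4/\epsilon$.

Eight *clock agents* are labeled $0,1,\dots,6$ and $5'$. Each has two paths, written $z_j\in\{0,1\}$. The parent of $j\in\{1,\dots,6\}$ is $j^-=j-1$, and the parent of $5'$ is $4$. The depths are $d(j)=j$ and $d(5')=5$. The other $M-8$ agents are *collectors*. Each has seven *shared* paths, indexed modulo 7, and one *solo* path.

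In the second environment, the sensors of Lemma 1, reached only by clock agents, contribute a constant plus
$$\Phi(z)=z_0\Big(z_5z_{5'}-2z_4-\frac1{12}\Big)+\sum_{j\ne0}\epsilon^{d(j)}z_j\Big(z_{j^-}-\frac12\Big).$$
We add the following sensors, for each $j$ modulo 7 and each collector $m$.

| Sensor | Weight | Reached by |
|---|---|---|
| $S_j$ | $\lambda$ | path $j$ of every collector, and path $0$ of clock agent $j$ |
| $B_{m,j}$ | $\lambda/M$ | path $j$ of collector $m$, and path $0$ of clock agent $j+1$ |
| $O_m$ | $\lambda/8$ | the solo path of collector $m$ |

A collector's reward for shared path $j$ is therefore
$$\lambda\Big(z_j\,\mathbb I\{\text{no other collector uses }j\}+\frac{z_{j+1}}M\Big).\tag{7}$$

In the first environment all sensors are private, so rewards do not depend on teammates. The reward of path $1$ minus that of path $0$ is $1/4$ for agent $0$, and $-\epsilon^{d(j)}/2$ for each other clock agent. Each collector receives $\lambda$ on path $6$ and zero elsewhere.

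Measure time in windows, so that iteration $t_0+1+i$ occupies $[i/\tau,(i+1)/\tau)$. Write $\langle f\rangle(s)=\int_{s-1}^sf$. The scores that govern an iteration starting at $s$ are exactly $\langle u\rangle(s)$. By convention, set $z_j(s)=0$ for $s<0$.

### F.2 The Clock

Define
$$Y(s)=\langle z_5z_{5'}-2z_4\rangle(s)-\frac1{12}+\frac{\max(1-s,0)}3.$$
The *clock rules* are as follows. They leave a signal unrestricted when neither inequality holds.

- For $j\ne0$: $z_j(s)=1$ if $\langle z_{j^-}\rangle(s)>\frac12+\delta$, and $z_j(s)=0$ if $\langle z_{j^-}\rangle(s)<\frac12-\delta$.
- For agent $0$: $z_0(s)=1$ if $Y(s)>\delta$, and $z_0(s)=0$ if $Y(s)<-\delta$.

**Lemma 6.** For a sufficiently small absolute $\delta$, suppose that the clock rules hold on $[0,S)$. Then there are times $0=a_0<a_1<\cdots$ with $|a_{n+1}-a_n-41/12|\le0.01$ such that, on $[0,S)$, each $z_j$ equals the indicator of
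$$\bigcup_n\Big[a_n+\frac{d(j)}2,\ a_n+\frac{d(j)}2+\frac34\Big],$$
except possibly within $0.01$ of the endpoints.

*Proof.* The signals can be continued in obedience to the rules by updating them on a fine grid, so we may take $S=\infty$. An *$e$-pulse on $[a,b]$* is a stretch of signal that equals the indicator of $[a,b]$ except within $e$ of $a$ and $b$. All pulses below have widths in $[0.7,0.8]$, and pulses of the same signal are at least 2 apart.

*From parent to child.* Suppose that $z_{j^-}$ has an $e$-pulse on $[a,b]$, with $e\le9\delta$. The function $\langle z_{j^-}\rangle-\frac12$ has slope exactly $1$ on $[a+0.4,a+0.6]$ and slope exactly $-1$ on $[b+0.4,b+0.6]$. Its zeros $a'$ and $b'$ in these intervals are within $e$ of $a+\frac12$ and $b+\frac12$. It is at least $0.1-2e$ between the intervals, and at most $-0.1+2e$ on either side. So $z_j$ has a $\delta$-pulse on $[a',b']$. In particular, the uncertainty at each edge is reset to $\delta$.

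*Back to agent 0.* Suppose that $z_4$ has a $\delta$-pulse on $[a,a+w]$, with $a>1$. Then $z_5z_{5'}$ has a $2\delta$-pulse on $[a+\frac12,a+\frac12+w]$. Hence $Y(a+x)$ is within $8\delta$ of
$$\big|[\tfrac12,\tfrac12+w]\cap[x-1,x]\big|-2\big|[0,w]\cap[x-1,x]\big|-\tfrac1{12}.$$
This function is at most $-1/12$ for $x\le\frac12+w$ and for $x\ge\frac32+w$. In between, it has slope $2$ up to $x=\frac32$, slope $1$ up to $x=1+w$, and then slope $-1$. Its zeros are $\frac{25}{24}+\frac w2$ and $\frac{17}{12}+w$. So $z_0$ has a $9\delta$-pulse that starts at $a+\frac{25}{24}+\frac w2$ and has width $\frac38+\frac w2$.

*Induction.* If a parent has been off for a whole window, its child stays off for at least $0.4$ after the parent turns on. Thus $z_4,z_5,z_{5'}$ are off until time $1.6$, and the last term of $Y$ gives $z_0$ a first $3\delta$-pulse on $[0,\frac34]$.

Suppose that $z_0$ has produced pulses as above, the last starting at $a_n$ with width $w_n$, where $|w_n-\frac34|\le24\delta$. Let $s^+$ be the next time at which $z_0$ turns on. The two computations use only past values, so they are valid up to $s^+$. They give $z_4$ a pulse starting at $a_n+2+O(\delta)$, with width within $24\delta$ of $w_n$, and they give $s^+=a_n+\frac{41}{12}+O(\delta)$.

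By that time the pulses of $z_4,z_5,z_{5'}$ have ended. The delay of $0.4$ per link keeps these signals off until $s^++1.6$. The second computation therefore remains valid throughout the next pulse of $z_0$, whose width satisfies
$$\big|w_{n+1}-\tfrac34\big|\le\tfrac12\big(|w_n-\tfrac34|+24\delta\big)\le24\delta.$$
This closes the induction. All errors relative to $a_n$ are $O(\delta)$ uniformly in $n$, so they are below $0.01$ for small $\delta$. ∎

### F.3 Nearly Greedy Play

Call a sequence of joint paths after $t_0$ *$\theta$-greedy* if each chosen path has a score within $\theta$ of its agent's best score. Here the scores are computed from the sequence itself.

**Lemma 7.** Along any $\theta$-greedy sequence, every collector always has a shared path of score at least $\lambda/4$.

*Proof.* We first check the clock rules by induction on iterations. Suppose that they hold before the iteration starting at $s$, so that Lemma 6 applies on $[0,s)$.

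Consider the score of path $1$ minus the score of path $0$. For agent $0$, it is within $\epsilon+2\lambda$ of $Y(s)$. For $j\ne0$, it equals
$$\epsilon^{d(j)}\Big(\langle z_{j^-}\rangle(s)-\frac12+\xi_j\Big)+\chi_j,\qquad|\xi_j|\le2\epsilon+\frac{2\lambda}{\epsilon^6}=4\epsilon.$$
Here $\xi_j$ collects the effects of children and of the added sensors. The terms $\chi_j$ vanish, except for
$$\chi_5=\langle z_0z_{5'}\rangle,\qquad\chi_{5'}=\langle z_0z_5\rangle,\qquad\chi_4=-2\langle z_0\rangle.$$
By Lemma 6, $z_0$ is never on together with $z_5$ or $z_{5'}$, so $\chi_5=\chi_{5'}=0$. If $\chi_4\ne0$, then $s\in[a_n-0.01,a_n+1.76]$ for some $n$, where $\langle z_3\rangle(s)\le0.27$. The rule then requires $z_4=0$, and $\chi_4<0$ only reinforces that choice.

Finally, $\theta/\epsilon^6\le\epsilon$, and both $Y$ and $\langle z_{j^-}\rangle$ vary by at most $4/\tau\le\epsilon$ within one iteration. The total error is at most $6\epsilon<\delta$. So the clock rules hold throughout the iteration, and hence at all times.

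Now number the pulses of $z_0,\dots,z_6$ chronologically by $i=0,1,\dots$, and read path and signal indices modulo 7. Their nominal starting times $r_i$ satisfy $0.4\le r_{i+1}-r_i\le0.5$. The *head* of pulse $i$ consists of its first $\lceil\tau/4\rceil$ iterations with $z_i=1$. It has duration $\ell=\lceil\tau/4\rceil/\tau$ and lies in $[r_i-0.01,r_i+0.28]$.

We claim that no collector uses path $i$ during the head of pulse $i$. Consider an iteration in that head, and let $x<\ell$ be the duration of the part of the head that has already elapsed.

- By (7), the score of path $i$ is at most $\lambda x$. Indeed, the window contains no earlier pulse of $z_i$, no pulse of $z_{i+1}$, and no reward for path $i$ from the first environment.
- The score of path $i-1$ is at least $\lambda(\ell+x/M)$. For $i\ge1$, the previous head lies in the window, and by induction no collector used path $i-1$ during it. For $i=0$, the first environment supplies at least $0.72\lambda\ge\lambda\ell$ instead. The term $\lambda x/M$ comes from the second term of (7).

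Path $i-1$ thus leads path $i$ by at least $\lambda(\ell-x+x/M)\ge\lambda/(4M)>\theta$, which proves the claim.

For $s\le3/4$, the first environment gives path $6$ a score of at least $\lambda/4$. At every later time the window contains a complete head, which gives the corresponding path a score of at least $\lambda\ell\ge\lambda/4$. ∎

### F.4 The Sampled Protocol

Let $W=2^{11}$. This bounds every reward, and also the total weight of all sensors of the second environment other than the $O_m$. Put $\phi=\theta/(4W)$ and $\alpha=\phi^2/4$.

Call an iteration after $t_0$ *bad* if some agent draws a path whose score is more than $\theta/2$ below its best. Given the past, this has probability at most $8Me^{-\beta\theta/2}$. Choose $\beta_0$ so that this is at most $\phi/2$ and $e^{-\beta_0\lambda/16}\le1/M$. By the Azuma–Hoeffding inequality, a given window contains more than $\phi\tau$ bad iterations with probability at most $e^{-\phi^2\tau/2}$. With probability at least $1-e^{-\alpha\tau}$, no window ending by iteration $t_0+e^{\alpha\tau}$ does so.

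On this event, replace each offending path by one of best score. Recomputing the scores from the modified sequence changes each of them by at most $W\phi=\theta/4$. The modified sequence is therefore $\theta$-greedy, and Lemma 7 applies to it.

A solo path has score at most $\lambda/8$. In the actual run, it thus trails its agent's best path by at least $\lambda/8-\theta/4\ge\lambda/16$, and has probability at most $1/M$. Consequently
$$\mathcal R_t(q^t)\le W+\frac\lambda8,\qquad\text{whereas}\qquad\mathrm{OPT}_t\ge\frac{(M-8)\lambda}8\ge\frac{M\lambda}{72}.$$
Since $W$ and $\lambda$ are absolute constants, the theorem follows. ∎
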